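\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\nin}{n_{\mathrm{in}}}
\newcommand{\nout}{n_{\mathrm{out}}}
\newcommand{\vout}{v_{\mathrm{out}}}
\newcommand{\KL}{\mathrm{KL}}

\title{\textbf{Equitable Federated Learning under Secure Aggregation:\\
A Square-Root Law for the Communication Cost}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

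\begin{abstract}
Equitable federated learning gives every cluster of clients the same weight, and finds the clusters by comparing activation vectors. Secure aggregation shows the server only sums of messages. We determine the worst-case cost of combining the two, up to a constant in the exponent. Suppose that at most $n$ clients form at most $C$ clusters in $\ell_p$, $1\le p\le2$, with diameters at most $\delta$ and gaps at least $\beta\delta$, where $\beta\ge2$. Let $\Gamma=\min\{\ln C,\sqrt{\ln n\,\ln C/\beta^{p}}\}$. In dimension at least $36\beta^p\ln n$, we prove that estimating the equitable average of values in $[0,1]$ within $1/5$ requires aggregates of total length $\Omega(e^{c\Gamma}/\log n)$, for an absolute constant $c>0$. The bound allows any number of adaptive rounds and any commutative, associative aggregation operation. It applies to training even when the losses are one-dimensional quadratics. Modular sums attain $e^{\cO(\Gamma)}$, up to factors polynomial in $\log n$ and in the bit length of one vector. With no bound on the number of clusters, the cost is therefore $n^{\Theta(\beta^{-p/2})}$ up to such factors, and one round suffices. This exponent is the square root of the exponent of locality-sensitive hashing.
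\end{abstract}

\section{Introduction}

A server in Federated Learning (FL) usually weighs a group of clients by its size, so large groups dominate the model. Upadhyay and Hashemi~\cite{UH} proposed \texttt{Equitable-FL} to remove this bias. Each client uploads a short activation vector, the server clusters these vectors, and each cluster receives the same total weight. They observe that the extra upload is small. In their conclusion they note that activation vectors can leak information to a compromised server, and they point to privacy-preserving mechanisms as a remedy.

The standard such mechanism in FL is secure aggregation~\cite{Bon,Kai}, which reveals only the sum of the clients' messages. An ordinary average is a sum. An equitable average is not, because the weight of a client depends on how many other clients resemble it. This raises the question that we answer here.

\begin{center}
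\emph{Does equal weighting of clusters stay cheap when the server sees only aggregates?}
\end{center}

There are reasons to expect that it does. If the members of a cluster have identical vectors, classical distinct-element sketches solve the problem with polylogarithmic messages. If the vectors are merely close, one can try locality-sensitive hashing (LSH), whose overhead at separation ratio $\beta$ in $\ell_p$ is about $n^{1/\beta^p}$~\cite{AI,OWZ}. Training also runs for many rounds, so the server could try to discover the clusters gradually.

We show that the true cost is $n^{\Theta(\beta^{-p/2})}$ when the number of clusters is unrestricted, and that interaction improves at most the constant in this exponent. The obstacle is the imbalance that equitable weighting is meant to correct. In high dimension a large cluster has outlying members in many directions. A test that singles out a few small clusters also catches the outlying members of many more large ones.

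This paper makes the following contributions.
\begin{itemize}
\item Our main result is a worst-case lower bound for all adaptive protocols built from a commutative, associative aggregation operation (Theorem~\ref{thm:lower}). It holds in $\ell_p$ for $1\le p\le 2$, in dimension $\cO(\beta^p\log n)$, with exact clusters of known scale.
\item We give a protocol based on modular sums whose exponent matches the lower bound up to an absolute constant, for all $n$, $C$, $\beta\ge2$ and $p\in[1,2]$ (Theorem~\ref{thm:upper}). It also gives each client a weight for its model update.
\item For Euclidean activations of any dimension $d$ and an unrestricted number of clusters, we find the cost to be $\exp(\Theta(\min\{d,\ln n\}/\beta))$, up to factors polynomial in $\log n$ and in the bit length (Corollary~\ref{cor:dim}).
\item We transfer the lower bound to training, to counting distinct elements among near-duplicates, and to estimating the $k$-center radius (Corollary~\ref{cor:train}).
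\end{itemize}

\section{Related Work}

\textbf{Clustering and Weighting in Federated Learning.} The analysis in~\cite{UH} takes the clustering as given and bounds the number of training rounds. Ben Ali et al.~\cite{BMPT} design a clustered FL method that is compatible with encryption and maintains one centroid per cluster. Clone-robust weighting~\cite{BW,BWW} asks which weights near-duplicates should receive when all points are visible. In our setting the desired weights are unambiguous, and the question is the cost of applying them.

\medskip\noindent\textbf{Near-Duplicates in Data Streams.} Counting and sampling groups of near-duplicates were studied by Chen and Zhang~\cite{CZ16,CZ18}. Their small-space Euclidean guarantees need constant dimension, or a separation ratio that grows polynomially with the dimension. Zhang~\cite{Z25} treats general metric spaces, Liu and Zhang~\cite{LZ} treat frequency moments of noisy data, and Tsikouras et al.~\cite{TCT} count groups with random projections. We are not aware of an earlier lower bound that determines how the cost depends on the separation ratio in $\ell_p$, even for one round of linear sketching.

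\medskip\noindent\textbf{Lower Bounds for Geometric Sketches.} The closest lower bounds concern other problems: earth mover distance~\cite{AIK}, minimum spanning trees~\cite{CJLW}, the diameter in general metrics~\cite{KPSW}, and near-neighbor search, where Panigrahy et al.~\cite{PTW} introduced the use of robust expansion. Separations of streaming from mergeable summaries and from linear sketches were shown for other problems in~\cite{FMSSS,KP}.

\medskip\noindent\textbf{Techniques.} Our upper bound combines known tools: sampling at geometrically decreasing rates~\cite{FM}, random projection~\cite{JL}, and random balls~\cite{AI}. The volume ratio in its analysis also underlies consistent hashing~\cite{CFJKVY}. The lower bound is the new part. It borrows an entropy estimate from the theory of random walks~\cite{KV,BDKY}, the derivation of moment bounds from a logarithmic Sobolev inequality~\cite{AS}, and the use of Markov's polynomial inequality in query complexity~\cite{NS}.

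\section{Background and Preliminaries}

\subsection{Federated Learning Setup}

There are $n$ enrolled clients, of which a nonempty set $\cS\subseteq[n]$ participates. Client $i\in\cS$ holds an activation vector $a_i\in\cA$ and a value $v_i\in[0,1]$, such as one coordinate of its update. The set $\cA\subset\R^d$ is finite and public, and $b=\lceil\log_2|\cA|\rceil$ is the bit length of a vector. Throughout, $1\le p\le2$, $\beta\ge2$ and $2\le C\le n$.

\begin{assumption}[\textbf{Separated Clusters}]\label{as:sep}
The set $\cS$ is partitioned into nonempty clusters $\gamma_1,\dots,\gamma_{C'}$ with $C'\le C$. Clients of the same cluster satisfy $\|a_i-a_j\|_p\le\delta$, and clients of different clusters satisfy $\|a_i-a_j\|_p\ge\beta\delta$. The parameters $n,C,p,\beta$ and $\delta>0$ are public. The partition and $C'$ are not.
\end{assumption}

The partition is unique because $\beta>1$. Taking $C=n$ leaves the number of clusters unrestricted.

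\subsection{Aggregation Protocols}

A \emph{commutative monoid} is a set with a commutative, associative operation $\oplus$ that has a neutral element. Secure aggregation uses addition of vectors modulo an integer. Coordinatewise maxima and unions of sets are other examples. A round has three steps.

\smallskip\noindent\textbf{Downlink Communication}: The server broadcasts the earlier aggregates. It announces a finite commutative monoid $M$ and encoders $h_i:\cA\times[0,1]\to M$, which may depend on those aggregates and on random coins.

\smallskip\noindent\textbf{Local Computation}: Each client $i\in\cS$ computes $h_i(a_i,v_i)$.

\smallskip\noindent\textbf{Uplink Communication}: The server receives only $\bigoplus_{i\in\cS}h_i(a_i,v_i)$.

\begin{definition}[\textbf{Aggregation protocol}]\label{def:prot}
Once all coins are fixed, a protocol is a finite tree. Each internal node specifies a round and has one child per element of its monoid. Each leaf specifies an output. The \emph{cost} is the maximum, over coins and root-to-leaf paths, of the sum of $\log_2|M|$ along the path.
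\end{definition}

Computation, shared randomness and downlink traffic are free. When every round is a secure sum over the whole cohort, the cost is the total message length of each client, before cryptographic overhead.

\section{Equitable Aggregation}

\subsection{Problem statement and Motivation}

Given client losses $f_i$, the objective of~\cite{UH} and the corresponding \emph{equitable average} are
\begin{equation}\label{eq:obj}
f(w)=\frac1{C'}\sum_{q=1}^{C'}\frac1{|\gamma_q|}\sum_{i\in\gamma_q}f_i(w),
\qquad
\bar v=\frac1{C'}\sum_{q=1}^{C'}\frac1{|\gamma_q|}\sum_{i\in\gamma_q}v_i .
\end{equation}
A protocol is \emph{$\epsilon$-accurate} if, on every input that satisfies Assumption~\ref{as:sep}, its output is within $\epsilon$ of $\bar v$ with probability at least $2/3$.

Only $\cO(\epsilon^{-2})$ uniformly sampled clusters are needed to estimate $\bar v$. The difficulty is to sample clusters uniformly. Sampling clients favors populous clusters, and sampling regions of space favors clusters that are spread out. The quantity that governs the cost turns out to be
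\begin{equation}\label{eq:Gamma}
\Gamma=\min\left\{\ln C,\ \sqrt{\frac{\ln n\,\ln C}{\beta^{p}}}\right\}.
\end{equation}

\subsection{Framework: Sampling Clusters with Sums}

Each client first maps $a_i$ to a point $y_i\in\R^k$ by a shared random projection. Suppose that the projected clusters have Euclidean diameter at most $r$ and are more than $2R+r$ apart. For $z\in\R^k$, define
\[
\nin(z)=\#\{i:\|y_i-z\|\le R\},\quad
\nout(z)=\#\{i:\|y_i-z\|\le R+r\},\quad
\vout(z)=\!\!\sum_{i:\|y_i-z\|\le R+r}\!\!v_i .
\]
All three are sums over clients. If $\nin(z)>0$, the outer ball contains one whole cluster and nothing else. The ratio $\nin/\nout$ therefore integrates to the same number for every cluster, whatever its size or shape. Algorithm~\ref{alg} evaluates this ratio at random centers. We write $\rho=(1+2r/R)^k$.

\begin{algorithm}[t]
\caption{One-round equitable aggregation}\label{alg}
\begin{algorithmic}[1]
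\STATE \textbf{Parameters:} $t_0=\lceil1280/\epsilon^2\rceil$, $\sigma=\lceil80t_0\rho\rceil$, and the least prime $Q>\max\{20\sigma^2,\,n\lceil1/\epsilon\rceil\}$.
\STATE \textbf{Shared coins:} For each level $j=0,\dots,\lfloor\log_2C\rfloor$, draw a Poisson process $Z_j$ in $\R^k$ with $t_02^{-j}$ expected centers per ball of radius $R$. Give each center an independent uniform label $\mathrm{lab}(z)\in\mathbb F_Q\setminus\{0\}$.
\STATE Each client rounds $v_i$ to the nearest multiple of $1/\lceil1/\epsilon\rceil$ and encodes it as an integer.
\STATE \textbf{Uplink communication:} For each level $j$, each $g\in\{\nin,\nout,\vout\}$ and each $0\le l<2\sigma$, aggregate $\sum_{z\in Z_j}g(z)\,\mathrm{lab}(z)^l$ modulo $Q$.
\FOR{$j=\lfloor\log_2C\rfloor,\dots,0$}
\STATE Decode the three tables of level $j$, assuming that each has at most $\sigma$ nonzero entries.
\STATE Set $W_j=\sum_z\nin(z)/\nout(z)$ and $V_j=\sum_z\nin(z)\vout(z)/\nout(z)^2$, over $z\in Z_j$ with $\nin(z)>0$.
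\STATE If $W_j\ge t_0/2$, \textbf{return} $V_j/W_j$.
\ENDFOR
\STATE If decoding fails or no level is selected, \textbf{return} $0$.
\end{algorithmic}
\end{algorithm}

\subsection{Communication Analysis}

We now state the results. Their proofs are in Appendix~\ref{app}. The letter $c$ denotes a positive absolute constant, and all constants hidden in asymptotic notation are absolute.

\begin{theorem}[\textbf{Lower bound for any number of rounds}]\label{thm:lower}
Let $d\ge36\beta^p\ln n$, $\cA=\{0,1\}^d$ and $\delta=(d/3)^{1/p}/\beta$. Every $\frac15$-accurate aggregation protocol has cost at least
\[
\frac{c\,e^{c\Gamma}}{\ln n}.
\]
This holds even if the values lie in $\{0,1\}$ and are constant on clusters. If all the monoids are groups, as in secure aggregation, it holds even when all $n$ clients are known to participate.
\end{theorem}

\begin{theorem}[\textbf{Matching protocol}]\label{thm:upper}
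For every $\cA$, $\delta$ and $\epsilon\in(0,1)$, there is an $\epsilon$-accurate protocol that uses only modular sums and has cost
\[
\cO\Big(e^{\cO(\Gamma)}\big(b+\epsilon^{-2}\log^2(n/\epsilon)\big)\Big).
\]
It has one round if $C=n$ or if $\beta^p\ge1600\ln n/\ln C$. From its transcript each client can also compute a weight $\omega_i\ge0$ with the following property. For any fixed vectors $x_i$ at pairwise Euclidean distance at most $1$, with probability at least $2/3$, the weights sum to $1$ and $\sum_i\omega_ix_i$ is within $\epsilon$ of the equitable average of the $x_i$.
\end{theorem}

By the last statement, a full model update needs only one further ordinary secure sum. For $C=n$ we have $\Gamma=\beta^{-p/2}\ln n$. The cost is then $n^{\Theta(1/\beta)}$ for Euclidean distance and $n^{\Theta(1/\sqrt\beta)}$ for $\ell_1$ distance, up to the factors in $b$ and $\log n$. In the Euclidean case we can treat every dimension.

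\begin{corollary}[\textbf{Euclidean activations}]\label{cor:dim}
Let $p=2$, $C=n$, $d\ge1$ and $\Gamma_d=\min\{d,\ln n\}/\beta$. For every $\cA\subset\R^d$ and $\delta$, there is a $\frac15$-accurate one-round protocol of cost $\cO(e^{\cO(\Gamma_d)}(b+\log^2n))$. For some $\delta$ and some $\cA\subset\R^d$ with $b=\cO(\beta^2\log n)$, every $\frac15$-accurate protocol has cost at least $c\,e^{c\Gamma_d}/\ln n$.
\end{corollary}

\begin{corollary}[\textbf{Training and counting}]\label{cor:train}
In the setting of Theorem~\ref{thm:lower}, let $C$ exceed an absolute constant. The same lower bound holds for a protocol that does any one of the following on all inputs that satisfy Assumption~\ref{as:sep}.
\begin{enumerate}
\item[(i)] For the losses $f_i(w)=\frac12(w-v_i)^2$, it outputs $w\in\R$ with $\E|f'(w)|^2\le1/75$.
\item[(ii)] With probability at least $2/3$, it estimates $C'$ within a factor $3/2$.
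\item[(iii)] Given $k\le C$, with probability at least $2/3$, it outputs a number in $[r_k,\alpha r_k]$. Here $r_k$ is the optimal $k$-center radius of the activation vectors, and $\alpha<\beta/2$.
\end{enumerate}
\end{corollary}

The losses in (i) are smooth and nonnegative, and their gradients are noiseless, so they satisfy the assumptions on losses in~\cite{UH}. Parts (ii) and (iii) apply in particular to modular linear sketches with any number of passes, where the cost is the total sketch size.

\medskip\noindent\textbf{Idea of the lower bound.} We plant about $u$ large clusters, each a noisy cloud around a random center, and ask whether about $8u$ isolated clients have been added. The proof has four steps.
\begin{enumerate}
\item An aggregate of $s$ bits reacts strongly to one more large cluster for only about an $s/u$ fraction of the centers.
\item Commutativity amplifies this. Near any other center, the aggregate is almost blind to one more client, as though a large cluster were already there.
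\item So a client is noticed essentially only if nearly all of its noisy neighbors are sensitive centers. An isoperimetric inequality shows that such clients are rarer than sensitive centers by a factor $e^{\Omega(\Gamma)}$. This step produces the square root.
\item Taking powers of this estimate bounds a high derivative of the acceptance probability with respect to the rate of isolated clients. That bound survives a sum over all $2^s$ transcripts, which handles adaptivity.
\end{enumerate}

\begin{remark}
Commutativity is essential. Suppose that the values are constant on clusters, and that a server reads the records one at a time. It can adapt the sampler of Chakraborty, Vinodchandran and Meel~\cite{CVM}, with one buffer for each $0\le j\le\log_2n$. On each arrival it deletes any stored record within distance $\delta$, and then stores the newcomer with probability $2^{-j}$. Each buffer is at all times an independent sample of the clusters seen so far. A buffer is discarded once its size exceeds a large multiple of $\ln n$. By Chernoff bounds, the first surviving buffer gives $\bar v$ within $1/5$ with high probability. Such a server stores only $\cO(\log^2n)$ records.
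\end{remark}

\begin{remark}
The lower bound does not rely on clusters of size one. Each of $\lfloor\sqrt n\rfloor$ clients can simulate $\lfloor\sqrt n\rfloor$ copies of itself by merging their messages. So the first claim of Theorem~\ref{thm:lower} holds, with a smaller $c$, when every cluster has at least $\lfloor\sqrt n\rfloor$ members.
\end{remark}

\begin{remark}
Theorem~\ref{thm:upper} is a statement about communication. Its aggregates reveal information about individual clusters, and we claim no differential privacy for it. Theorem~\ref{thm:lower} assumes no privacy requirement beyond Definition~\ref{def:prot}, so it also applies to protocols in that model with stronger guarantees.
\end{remark}

\section{Conclusion and Future Work}

We have shown that weighting separated clusters equally through commutative aggregates costs $e^{\Theta(\Gamma)}$ bits in the worst case, in high-dimensional $\ell_p$ with $1\le p\le2$ and up to factors polynomial in $b$ and $\log n$. For a fixed separation ratio and an unrestricted number of clusters, this is polynomial in the number of clients, however many rounds are used.

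The constants in our two exponents are far apart, and the results say nothing quantitative about small cohorts. Finding the sharp constant, and deciding whether interaction changes it, remain open. It would also be useful to treat $p>2$, and to find the additional cost of differential privacy when all clusters are large.

\appendix
\section*{Appendix}
\section{Theorems and Lemmas}\label{app}

We use the following standard facts. For $x\in\{0,1\}^d$, let $x^i$ be $x$ with coordinate $i$ flipped.
\begin{enumerate}
\item[(F1)] Information inequalities~\cite[Ch.~4]{BLM}. We have $\|P-P'\|_1^2\le2\,\KL(P\|P')$. If $P'$ is a product measure, then $\KL(P\|P')\ge\sum_i\KL(P_i\|P'_i)$. Consequently $\sum_iI(X_i;Y)\le H(Y)$ for independent $X_i$.
\item[(F2)] Gross's logarithmic Sobolev inequality~\cite[Thm.~5.1]{BLM}. For uniform $x\in\{0,1\}^d$ and real $g$,
\[
\mathrm{Ent}(g^2):=\E[g^2\ln g^2]-\E[g^2]\ln\E[g^2]\le\E\sum_i\big(g(x)-g(x^i)\big)_+^2 .
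\]
\item[(F3)] Markov's polynomial inequality~\cite{Che}. If a polynomial of degree at most $J$ is bounded by $1$ in absolute value on $[0,Z]$, then its derivative is bounded by $2J^2/Z$ there.
\item[(F4)] Schoenberg's theorem~\cite{Sch}. For $1\le p\le2$, the metric $\|a-a'\|_p^{p/2}$ on a finite subset of $\R^d$ embeds isometrically in a Euclidean space.
\item[(F5)] A standard Gaussian vector $g\in\R^k$ satisfies $\Pr(\|g\|\le\sqrt k/2)\le e^{-0.3k}$, and $\Pr(\|g\|\ge\sqrt k+t)\le e^{-t^2/2}$ for $t\ge0$.
\end{enumerate}

\noindent\textbf{The hard instances.} Set
\[
u=\min\{C/20,\ n^{1/40}\},\qquad m=n^{2/5},\qquad \eta=\frac1{12\beta^p}.
\]
A \emph{record} is a triple $(i,a,v)\in[n]\times\{0,1\}^d\times\{0,1\}$. For $\theta\in\{0,1\}^d$, let $N_\theta$ be the law of $(i,a,1)$, where $i$ is uniform and $a$ is obtained from $\theta$ by flipping each coordinate independently with probability $\eta$. For $\lambda\ge0$, the random multiset $\cD_\lambda$ of records has three independent parts:
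\begin{enumerate}
\item[(a)] $\mathrm{Poisson}(u)$ large clusters, each with a uniform center $\theta$ and $\mathrm{Poisson}(m)$ independent records from $N_\theta$;
\item[(b)] $\mathrm{Poisson}(\lambda u)$ independent records $(i,a,1)$, with $i$ and $a$ uniform;
\item[(c)] $\mathrm{Poisson}(3u)$ independent records $(i,a,0)$, with $i$ and $a$ uniform.
\end{enumerate}
A protocol tree can be run on any multiset of records, even one that repeats a client or violates Assumption~\ref{as:sep}. At each node we simply aggregate $h_i(a,v)$ over all records. Below, $o(1)$ refers to $C\to\infty$, uniformly in the other parameters. Since $C\le n$, both $n$ and $u$ then tend to infinity.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
An accurate protocol must distinguish all-zero values from all-one values, so its cost is at least $1$. Since $\Gamma\le\ln C$, we may assume that $C$ exceeds any given absolute constant.

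Let $\lambda\in\{0,8\}$. The expected number of records is at most $u(m+11)\le12n^{0.425}$. Hence there are at most $n^{0.45}$ records with probability $1-o(1)$. Condition on all the Poisson counts, and regard each record in (b) and (c) as its own cluster. Each of the following events has probability at most $1/n$:
\begin{itemize}
\item two given records have the same client index;
\item a given record in (a) differs from its center in more than $2\eta d$ coordinates, since the Chernoff bound gives $e^{-\eta d/3}\le1/n$;
\item two given records from different clusters differ in fewer than $d/3$ coordinates, since their vectors are independent and uniform, and Hoeffding's bound gives $e^{-d/18}\le1/n$.
\end{itemize}
With probability $1-o(1)$ none of these events occurs. Hamming distances are then at most $4\eta d=\delta^p$ within clusters and at least $d/3=(\beta\delta)^p$ between clusters.

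By Chebyshev's inequality, with probability $1-o(1)$ there are $(1+\lambda+o(1))u$ nonempty clusters of value $1$ and $(3+o(1))u$ of value $0$. Their total is at most $C$, so Assumption~\ref{as:sep} holds. Moreover, $\bar v=\frac14+o(1)$ if $\lambda=0$, and $\bar v=\frac34+o(1)$ if $\lambda=8$.

Say that the protocol accepts if its output exceeds $1/2$. Its acceptance probability on $\cD_8$ exceeds that on $\cD_0$ by at least $\frac13-o(1)\ge\frac14$. Some fixing of the coins retains this gap, and Lemma~\ref{lem:tree} gives the bound.

Now suppose that the monoids are groups and that all $n$ clients must participate. Give every client without a record the zero vector and the value $0$. With probability $1-o(1)$ the zero vector is at Hamming distance at least $d/3$ from all records, so this adds one valid cluster. Each aggregate is the known element $\sum_{i\le n}h_i(0,0)$ plus the sum of $h_i(a,v)-h_i(0,0)$ over the records. We obtain a tree of the same cost acting on $\cD_\lambda$, and the same argument applies.
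\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $B=\beta^{p/2}$ and $r=2\sqrt{\ln n/\ln C}$.

\emph{Case 1: $\beta^p\ge1600\ln n/\ln C$.} Then $r\le B/20$ and $\Gamma=\sqrt{\ln n\ln C}/B$. By (F4), there is a map $\phi$ from $\cA$ to a Euclidean space with $\|\phi(a)-\phi(a')\|=(\|a-a'\|_p/\delta)^{p/2}$. Under $\phi$, the clusters have diameter at most $1$ and are at least $B$ apart. Let $k=\lceil20\ln C\rceil\le22\ln C$ and $y_i=G\phi(a_i)/\sqrt k$, where $G$ is a shared standard Gaussian matrix with $k$ rows.

Fix one representative of each cluster. By (F5), the projected representatives are pairwise at least $B/2$ apart, except with probability $\frac12C^2C^{-6}\le\frac1{32}$. Again by (F5), all projected distances within clusters are at most $1+\sqrt{14\ln n/k}\le r$, except with probability $\frac12n^2n^{-7}\le\frac1{64}$. Take $R=B/10$. The projected clusters are then at least $B/2-2r>2R+r$ apart, and
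\[
\rho\le\exp(20rk/B)\le e^{880\Gamma}.
\]
Lemma~\ref{lem:ball} gives each claim with probability at least $\frac45-\frac3{64}>\frac23$. Its cost has the stated form because $\ln\rho=\cO(\ln n)$.

\emph{Case 2: $\beta^p<1600\ln n/\ln C$.} Then $C\le e^{40\Gamma}$, and we find the clusters one at a time. Call a client uncovered if it is farther than $\delta$ from every vector broadcast so far. A binary search over client indices finds an uncovered client, or shows that none exists, with $\cO(\log n)$ counts modulo $n+1$. One sum of $b$ bits, to which the other clients contribute zero, retrieves its vector. After this vector is broadcast, two sums give the size of its cluster and the total of the cluster's values, rounded as in Algorithm~\ref{alg}. At most $C$ repetitions give $\bar v$ within $\epsilon$, as well as the exact weights $1/(C'|\gamma_q|)$. The cost is $\cO(C(b+\log^2(n/\epsilon)))$.

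If $C=n$ in Case 2, each client can instead write its vector and rounded value into its own block of a single message. This takes one round and $\cO(n(b+\log(2/\epsilon)))$ bits, and $n\le e^{40\Gamma}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dim}]
For the upper bound, use Theorem~\ref{thm:upper} if $d\ge\ln n$. Otherwise apply Lemma~\ref{lem:ball} with $y_i=a_i/\delta$, $k=d$, $r=1$ and $R=(\beta-1)/3$. Then $2R+r<\beta$ and $\rho\le e^{6d/(\beta-1)}\le e^{12d/\beta}$.

For the lower bound, let $n'=\min\{n,\lfloor e^{d/8}\rfloor\}$. If $n'$ is bounded by an absolute constant, then so is $\Gamma_d$, and the claim is trivial. Otherwise take the hard instances with $n'$ in place of both $n$ and $C$, with ratio $3\beta$, in the cube of dimension $\lceil36(3\beta)^2\ln n'\rceil$. Map the cube to $\R^d$ by $G/\sqrt d$, where $G$ is a standard Gaussian matrix with $d$ rows.

By (F5), a given distance is multiplied by a factor in $[\frac12,\frac32]$, except with probability $2e^{-d/8}\le2/n'$. With probability $1-o(1)$ there are at most $(n')^{0.9}$ pairs of records. Hence some fixed $G$ preserves all their distances in this sense with probability $1-o(1)$, under both $\cD_0$ and $\cD_8$. Let $\cA$ be the image of the cube, and multiply $\delta$ by $3/2$. The projected instances satisfy Assumption~\ref{as:sep} with ratio $\beta$. An accurate protocol for $\cA$ therefore distinguishes $\cD_0$ from $\cD_8$. Lemma~\ref{lem:tree} applies with $\Gamma=\ln n'/(3\beta)=\Omega(\Gamma_d)$.
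\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:train}]
In (i) we have $f'(w)=w-\bar v$, so $\Pr(|w-\bar v|>\frac15)\le\frac{25}{75}$ and the protocol is $\frac15$-accurate. For (ii) and (iii), recall that with probability $1-o(1)$ the instance $\cD_0$ has $(4+o(1))u$ clusters and $\cD_8$ has $(12+o(1))u$. An estimate within a factor $3/2$ separates these cases. For $k=\lceil8u\rceil$, we have $r_k\le\delta$ in the first case and $r_k\ge\beta\delta/2$ in the second. In both parts we conclude as in the proof of Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Lemmas and Proofs}

Let $M$ be a finite commutative monoid. We multiply signed measures on $M$ by convolution. In Lemmas~\ref{lem:tree}--\ref{lem:one}, $\|\cdot\|$ denotes their $\ell_1$ norm. Convolution is commutative and satisfies $\|\pi\pi'\|\le\|\pi\|\,\|\pi'\|$. We identify $g\in M$ with its point mass, and write $1$ for the point mass at the neutral element. If $\pi$ is a probability measure and $t\ge0$, then $e^{t(\pi-1)}$ is the law of the aggregate of $\mathrm{Poisson}(t)$ independent draws from $\pi$.

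Given a map $h$ from records to $M$, let $\nu_\theta$ be the law of $h(x)$ for $x\sim N_\theta$. With $\theta$ uniform, define
\begin{equation}\label{eq:alg}
\nu=\E_\theta\,\nu_\theta,\qquad
\kappa_\theta=e^{m(\nu_\theta-1)},\qquad
P_t=e^{t(\E_\theta\kappa_\theta-1)} .
\end{equation}
Thus $\nu$ describes one record of part (b), $\kappa_\theta$ describes one large cluster with center $\theta$, and $P_t$ describes $\mathrm{Poisson}(t)$ large clusters. Note that $P_tP_{t'}=P_{t+t'}$.

\begin{lemma}\label{lem:tree}
Let $C$ exceed an absolute constant. Suppose that a deterministic protocol tree of cost $s$ accepts $\cD_\lambda$ with probability $A(\lambda)$, and that $A(8)-A(0)\ge\frac14$. Then $s\ge c\,e^{c\Gamma}/\ln n$.
\end{lemma}

\begin{proof}
The tree has cost at least $1$, so rounding $s$ up to an integer at most doubles it. Put $\ell=\lceil\log_2n\rceil$. For large $C$ we have $u\ge C^{1/40}\ge e^{\Gamma/40}$. If $s\ell>u^{1/8}$, we are done. Assume therefore that $s\ell\le u^{1/8}$, and set
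\[
J=s+5\le6s,\qquad t=\frac u{J\ell},\qquad \alpha=\frac{20s}t,\qquad \tau=n^{-1/6}.
\]
For large $C$ we have $2\alpha\le240u^{-3/4}\le u^{-1/2}$ and $\sqrt{5s/m}+2^{-\ell}\le\tau\le e^{-8}$. Also
\[
\frac16\sqrt{\eta\,\ln\frac1{2\alpha}\,\ln\frac1\tau}
\ \ge\ \frac16\sqrt{\frac1{12\beta^p}\cdot\frac{\ln C}{80}\cdot\frac{\ln n}6}
\ \ge\ \frac\Gamma{500}.
\]
By Lemma~\ref{lem:blind}, every commutative monoid with at most $2^s$ elements and every map $h$ satisfy
\begin{equation}\label{eq:xi}
\|u(\nu-1)P_{\ell t}\|\le\xi:=2un^{-1/12}+600\,sJ\ell\,e^{-\Gamma/500}.
\end{equation}

Fix a leaf of the tree. Let $M$ be the product of the monoids on its path, and let $h$ be the tuple of their encoders. Then $|M|\le2^s$, and a multiset reaches the leaf exactly when its aggregate in $M$ equals one particular element. Under $\cD_\lambda$, this aggregate has law
\[
\pi_0\,P_u\,e^{\lambda u(\nu-1)},
\]
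where $\pi_0$ is the law of the aggregate of part (c). Since $P_u=(P_{\ell t})^J$, the $J$-th derivative of this law in $\lambda$ is
\[
\pi_0\,\big(u(\nu-1)P_{\ell t}\big)^J\,e^{\lambda u(\nu-1)}.
\]
For $\lambda\ge0$ the two outer factors are probability measures. By~\eqref{eq:xi}, the derivative has norm at most $\xi^J$.

The tree has at most $2^s$ leaves, because a uniformly random descent reaches each leaf with probability at least $2^{-s}$. Summing over the accepting leaves gives
\[
|A^{(J)}(\lambda)|\le2^s\xi^J\qquad\text{for all }\lambda\ge0 .
\]
Let $Z=J/(2e\xi)$, and let $A_0$ be the Taylor polynomial of $A$ at $0$ of degree $J-1$. On $[0,Z]$,
\[
|A-A_0|\le2^s\frac{(\xi Z)^J}{J!}\le2^s\Big(\frac{e\xi Z}J\Big)^J=2^{s-J}=\frac1{32}.
\]
As $A$ is a probability, $|A_0-\frac12|\le1$ on $[0,Z]$. If $Z\ge8$, then (F3) gives
\[
\frac14-\frac1{32}\le A_0(8)-A_0(0)\le\frac{16J^2}Z ,
\]
and so $Z\le80J^2$. This inequality also holds if $Z<8$. Therefore
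\[
1\le440J\xi=880\,Jun^{-1/12}+264000\,sJ^2\ell\,e^{-\Gamma/500}.
\]
The first term is $\cO(n^{9/320-1/12})=o(1)$. Hence $(s\ell)^3\ge s^3\ell=\Omega(e^{\Gamma/500})$, which proves the lemma.
\end{proof}

For a function $\psi$ on the cube, let $T\psi(\theta)$ be the mean of $\psi$ at a copy of $\theta$ whose coordinates are flipped independently with probability $\eta$. The operator $T$ is self-adjoint for the uniform measure.

\begin{lemma}\label{lem:blind}
Let $|M|\le2^s$ with $s\ge1$, let $t>0$, and let $\ell\ge1$ be an integer. Suppose that $\alpha:=20s/t<\frac12$ and $\sqrt{5s/m}+2^{-\ell}\le\tau\le e^{-8}$. Then for every map $h$, the measures in~\eqref{eq:alg} satisfy
\[
\|(1-\nu)P_{\ell t}\|\le2\sqrt\tau+30\,\alpha\exp\left(-\frac16\sqrt{\eta\,\ln\frac1{2\alpha}\,\ln\frac1\tau}\right).
\]
\end{lemma}

\begin{proof}
Write $P=P_t$ and $D_\theta=(1-\kappa_\theta)P$. By convexity and Lemma~\ref{lem:one}, applied to $\pi=\E_\theta\kappa_\theta$,
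\[
\E_\theta\|D_\theta\|^2\le\E_\theta\,\E_{g\sim\kappa_\theta}\|(1-g)P\|^2\le\frac{5s}t .
\]
Call $\theta$ \emph{sensitive} if $\|D_\theta\|>\frac12$. At most an $\alpha$ fraction of the centers are sensitive.

Fix a center $\theta$ that is not sensitive. Since $P-D_\theta=\kappa_\theta P$, we have
\[
P^\ell=D_\theta^\ell+\kappa_\theta\sum_{j=0}^{\ell-1}P^{\ell-j}D_\theta^j .
\]
The sum has norm at most $\sum_j2^{-j}\le2$. Hence, for every $g\in M$,
\begin{equation}\label{eq:amp}
\|(1-g)P^\ell\|\le2\cdot2^{-\ell}+2\,\|(1-g)\kappa_\theta\|.
\end{equation}
Define $\psi(a)=\frac12\E_i\|(1-h(i,a,1))P^\ell\|\in[0,1]$, where $i$ is uniform in $[n]$. Average~\eqref{eq:amp} over $g\sim\nu_\theta$, and apply Lemma~\ref{lem:one} to $\pi=\nu_\theta$ with rate $m$. This gives
\[
T\psi(\theta)\le2^{-\ell}+\sqrt{5s/m}\le\tau .
\]
Thus $T\psi>\tau$ only at sensitive centers. By convexity, $\|(1-\nu)P^\ell\|\le2\,\E\psi$. Lemma~\ref{lem:iso} completes the proof.
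\end{proof}

\begin{lemma}\label{lem:one}
Let $|M|\le2^s$ with $s\ge1$, let $\pi$ be a probability measure on $M$, and let $P=e^{t(\pi-1)}$ with $t>0$. Then
\[
\E_{g\sim\pi}\|(1-g)P\|^2\le\frac{5s}t .
\]
\end{lemma}

\begin{proof}
Let $Y$ be the aggregate of independent draws $X_0,\dots,X_j$ from $\pi$. By commutativity, all the mutual informations $I(X_i;Y)$ are equal. By (F1), each is at most $s\ln2/(j+1)$. Given $X_0=g$, the law of $Y$ is $g\pi^j$. Pinsker's inequality therefore gives
\[
\E_g\|g\pi^j-\pi^{j+1}\|^2\le\frac{2s\ln2}{j+1}.
\]
Average over $j\sim\mathrm{Poisson}(t)$, for which $\E[1/(j+1)]\le1/t$. By convexity, $\E_g\|gP-\pi P\|^2\le2s\ln2/t$.

Let $w_j$ be the Poisson probabilities, with $w_{-1}=0$. Since $w_{j-1}=(j/t)w_j$,
\[
\|\pi P-P\|\le\sum_{j\ge0}|w_{j-1}-w_j|=\E\,|j/t-1|\le t^{-1/2}.
\]
The triangle inequality gives $\E_g\|gP-P\|^2\le(\sqrt{2s\ln2}+1)^2/t\le5s/t$.
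\end{proof}

\begin{lemma}\label{lem:iso}
Let $0<\eta<\frac12$, $0<\alpha<\frac12$ and $0<\tau\le e^{-8}$. Suppose that $\psi:\{0,1\}^d\to[0,1]$ satisfies $\Pr(T\psi>\tau)\le\alpha$ under the uniform measure. Then
\[
\E\psi\le\sqrt\tau+15\,\alpha\,e^{-X/6},\qquad\text{where }X=\sqrt{\eta\,\ln\frac1{2\alpha}\,\ln\frac1\tau}.
\]
\end{lemma}

\begin{proof}
Let $U=\{T\psi\le\tau\}$ and $F=T\mathbf 1_U$. The set $U$ is nonempty, so $F>0$ everywhere. By self-adjointness, $\E[\psi F]=\E[\mathbf 1_U\,T\psi]\le\tau$. Hence
\begin{equation}\label{eq:split}
\E\psi\le\sqrt\tau+\Pr(F<\sqrt\tau).
\end{equation}
Put $G=\ln(1/F)$ and $\varphi=(\sqrt G-1)_+$. Since $\E[1-F]\le\alpha$,
\begin{equation}\label{eq:supp}
\Pr(\varphi>0)=\Pr(1-F>1-1/e)\le2\alpha .
\end{equation}

We first bound the gradient of $\varphi$. Fix $x$, and condition a noisy copy of $x$ to lie in $U$. The conditioned law has divergence $G(x)$ from the unconditioned product law. Let $q_i$ be the conditional probability that coordinate $i$ is flipped. By (F1),
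\[
\sum_i\mathrm{kl}(q_i\|\eta)\le G(x),
\]
where $\mathrm{kl}$ is the divergence between Bernoulli laws. Comparing the noise laws around $x^i$ and $x$ gives
\[
\frac{F(x^i)}{F(x)}=q_i\,\frac{1-\eta}\eta+(1-q_i)\,\frac\eta{1-\eta}.
\]
The right side is affine in $q_i$, equals $1$ at $q_i=\eta$, and has slope in $(0,1/\eta)$. It is therefore at most $\max\{1,q_i/\eta\}$. So $G(x)-G(x^i)$ can be positive only if $q_i>\eta$, and it is then at most $y=\ln(q_i/\eta)$. In that case
\[
\mathrm{kl}(q_i\|\eta)\ge q_i\ln\frac{q_i}\eta-q_i+\eta=\eta\,(ye^y-e^y+1)\ge\frac{\eta y^2}2 .
\]
It follows that $\sum_i(G(x)-G(x^i))_+^2\le2G(x)/\eta$. If $\varphi(x)>0$, then $(\varphi(x)-\varphi(x^i))_+\le(G(x)-G(x^i))_+/\sqrt{G(x)}$. Consequently
\begin{equation}\label{eq:grad}
\sum_i\big(\varphi(x)-\varphi(x^i)\big)_+^2\le\frac2\eta\,\mathbf 1\{\varphi(x)>0\}.
\end{equation}

Next we bound the moments of $\varphi$. Let $L=\ln\frac1{2\alpha}$, let $m_0=\Pr(\varphi>0)$, and let $m_k=\E\varphi^{2k}$ for integers $k\ge1$. Jensen's inequality on the support of $\varphi$, together with~\eqref{eq:supp}, gives $\mathrm{Ent}(\varphi^{2k})\ge Lm_k$. Also
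\[
\big(\varphi(x)^k-\varphi(x^i)^k\big)_+\le k\,\varphi(x)^{k-1}\big(\varphi(x)-\varphi(x^i)\big)_+ .
\]
Applying (F2) to $\varphi^k$ and using~\eqref{eq:grad}, we get $Lm_k\le(2k^2/\eta)\,m_{k-1}$. By induction,
\[
m_k\le2\alpha\Big(\frac{2k^2}{\eta L}\Big)^k .
\]

Finally, let $\Lambda=\ln(1/\tau)\ge8$. If $F<\sqrt\tau$, then $\sqrt G>\sqrt{\Lambda/2}\ge2$, and so $\varphi^2>\Lambda/8$. For $k\ge1$ this yields
\[
\Pr(F<\sqrt\tau)\le2\alpha\Big(\frac{16k^2}{\eta L\Lambda}\Big)^k=2\alpha\Big(\frac{4k}X\Big)^{2k}.
\]
Take $k=\lfloor X/(4e)\rfloor$, and use~\eqref{eq:supp} instead if $k=0$. In both cases the probability is at most $2\alpha e^{-2k}\le2e^2\alpha\,e^{-X/(2e)}\le15\alpha\,e^{-X/6}$. Substituting in~\eqref{eq:split} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:ball}
Suppose that the points $y_i\in\R^k$ form $C'\le C$ clusters of Euclidean diameter at most $r$, at mutual distances greater than $2R+r$. Algorithm~\ref{alg} has cost $\cO(\rho\,\epsilon^{-2}\log C\,\log(n\rho/\epsilon))$, and its output is within $\epsilon$ of $\bar v$ with probability at least $4/5$. If $j$ is the selected level, the weights
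\[
\omega_i=\frac1{W_j}\sum_{z\in Z_j:\ \|y_i-z\|\le R+r}\frac{\nin(z)}{\nout(z)^2}
\]
have the property stated in Theorem~\ref{thm:upper}, with probability at least $4/5$.
\end{lemma}

\begin{proof}
Each level uses $6\sigma$ elements of $\mathbb F_Q$, which gives the cost. Rounding changes $\bar v$ by at most $\epsilon/2$. From now on $v_i$ denotes the rounded value, and $\bar v_q$ denotes its mean over $\gamma_q$. We first analyze $W_j$ and $V_j$ as computed from the true tables.

If $\nin(z)>0$, the triangle inequality shows that the clients within $R+r$ of $z$ form exactly one cluster $\gamma_{q(z)}$. Let $w(z)=\nin(z)/\nout(z)\in[0,1]$ in this case, and let $w(z)=0$ otherwise. For each $q$, the integral of $w$ over $\{z:q(z)=q\}$ is
\[
\frac1{|\gamma_q|}\sum_{i\in\gamma_q}\mathrm{vol}\{z:\|y_i-z\|\le R\},
\]
which is the volume of one ball of radius $R$. Put $\mu_j=t_0C'2^{-j}$, and note that
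\[
V_j-\bar vW_j=\sum_{z\in Z_j}w(z)\,(\bar v_{q(z)}-\bar v).
\]
The mean and variance formulas for sums over a Poisson process give
\begin{equation}\label{eq:camp}
\E W_j=\mu_j,\qquad \mathrm{Var}\,W_j\le\mu_j,\qquad
\E[V_j-\bar vW_j]=0,\qquad \E|V_j-\bar vW_j|^2\le\mu_j .
\end{equation}

Let $j^*=\lfloor\log_2C'\rfloor$. Then $\mu_{j^*}\ge t_0$ and $\sum_{j\ge j^*}\mu_j\le4t_0$. Call a center occupied if $\nout(z)>0$. Occupied centers lie in $C'$ balls of radius $R+2r$, so level $j$ has at most $\rho\mu_j$ of them in expectation. The following four statements hold, each with the stated exceptional probability.
\begin{itemize}
\item $W_{j^*}\ge t_0/2$, except with probability $4/t_0\le0.01$.
\item $|V_j-\bar vW_j|\le\epsilon t_0/4$ for all $j\ge j^*$, except with probability $64/(\epsilon^2t_0)\le0.05$.
\item The levels $j\ge j^*$ have at most $\sigma$ occupied centers in total, except with probability $0.05$.
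\item Given the previous statement, these centers have distinct labels, except with probability $\sigma^2/(2(Q-1))\le0.025$.
\end{itemize}
All four hold with probability at least $4/5$. Assume that they do.

Two tables indexed by labels, each with at most $\sigma$ nonzero entries, differ in at most $2\sigma$ entries. Since a Vandermonde matrix is invertible, the $2\sigma$ power sums determine such a table modulo $Q$. The encoded entries are nonnegative integers below $Q$, so every level $j\ge j^*$ is decoded exactly. The algorithm therefore stops at some $j\ge j^*$, where
\[
|V_j/W_j-\bar v|\le\frac{\epsilon t_0/4}{t_0/2}=\frac\epsilon2 .
\]

Each client knows the labels of the centers near it, so it can compute $\omega_i$ from the decoded tables. (If the algorithm fails, it uses weight $0$.) By construction, $\sum_i\omega_i=1$ and $\sum_i\omega_iv_i=V_j/W_j$. The relations~\eqref{eq:camp} remain true in the Euclidean norm when the $v_i$ are replaced by fixed vectors $x_i$ at pairwise distance at most $1$. The same argument then proves the claim about the weights.
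\end{proof}

\end{document}
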